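# Full Efficiency of Smooth Projection Based Scatter Statistics for Normal Samples of Size Proportional to the Dimension

Claude

*Autonomous unpublished manuscript*

The Maronna–Yohai scatter statistic fits a quadratic form to the robust scales of all univariate projections of the data. It is studied here for normal samples with $p/n\to\gamma\in(0,1)$, the univariate scale being a smooth S-estimate. With the tuning that maximizes the finite sample breakdown point, the statistic stays within constant factors of the true covariance matrix, uniformly in the dimension, under any fixed fraction of replaced points below $(1-\gamma)/2$. No affine equivariant statistic has a higher threshold.

The main result is that this protection costs no efficiency. Up to a nonrandom scalar, the statistic is asymptotically equal in normalized Frobenius norm to the sample covariance matrix of the good data, even if $o(n)$ points are replaced arbitrarily. In particular, it obeys the Marchenko–Pastur law and has the same limiting quadratic and entropy losses as the sample covariance matrix.

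The proof rests on a theorem about random subspaces of proportional dimension: a permutation invariant set of unit vectors that meets such a subspace with probability at least $1/n$ comes close to it in an almost isotropic family of directions.

*Key words and phrases.* Breakdown, efficiency, high dimension, projection based statistics, random subspaces, S-estimates.

## 1. Introduction and summary

Tyler (1994) showed how to tune projection based scatter statistics for data having only a few observations per dimension. He determined the uniform finite sample breakdown points of univariate S-estimates of scale. For a suitable tuning, the Maronna–Yohai statistic built on them attains the upper bound $\lfloor (n-p+1)/2\rfloor/n$ of Davies (1987).

A breakdown point leaves two questions open when $p$ is comparable to $n$. It guarantees a finite bias, but the bound may grow with $p$ until it is useless. It also says nothing about the accuracy given up when the data are good.

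Other statistics do well on one count or the other. M-estimates of scatter behave like sample covariance matrices when $p/n\to\gamma$ [Couillet, Pascal and Silverstein (2015), Zhang, Cheng and Singer (2016)], but their breakdown points are of order $1/p$ [see Dümbgen and Tyler (2005)]. Multivariate S-estimates keep a high breakdown point but lose their resistance to outliers as $p$ grows [Rocke (1996)]. The biases of the Stahel–Donoho, minimum volume ellipsoid and minimum covariance determinant location estimates also increase with $p$ [Adrover and Yohai (2002)].

Projection estimates of scatter were designed to have small bias [Maronna, Stahel and Yohai (1992)]. For a close relative, the deepest scatter matrix, Chen, Gao and Ren (2018) obtained the minimax rate under contamination when $p/n$ is below a small constant; see also Bočinec and Nagy (2025). Such rates carry unspecified constants, and so do not determine efficiency.

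This paper answers both questions for the Maronna–Yohai statistic based on a smooth S-estimate, at the normal model, for every $\gamma\in(0,1)$. The bias is bounded uniformly in the dimension up to the maximal breakdown point (Theorem 3.1). This part is elementary. The main result, Theorem 3.2, is that the statistic asymptotically coincides, in normalized Frobenius norm, with a nonrandom multiple of the sample covariance matrix of the good data. Replacing a small fraction $\varepsilon$ of the data adds at most $C\varepsilon$ to the squared distance. I know of no earlier efficiency result for a statistic of this type with $p$ proportional to $n$.

The result does not come from a linearization. When $p/n\to\gamma$, a projection can make any $p$ observations coincide, so the projected samples are not uniformly close to normal. The statistic is determined by the most atypical projections, and it has $p(p+1)/2$ parameters with which to adapt to them. Theorem 4.1 shows that adapting gains nothing, because the nearly extreme directions are spread isotropically with respect to the sample covariance matrix. Its proof shows that, after a small amount of resampling, symmetry under permutations of the observations acts like symmetry under all rotations of the space of centered samples.

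Several tools are borrowed. Certifying an optimal ellipsoid by an isotropic measure on contact points goes back to John (1948). Expanding a Gibbs average about independent disorder, and using log-convexity in the noise level, are ideas of Chatterjee (2009). Lemma A.4 adapts an interpolation of Latała [see Talagrand (2011), Section 1.4]. Lemma A.6 is a version of the analyticity of symmetric Markov semigroups [Stein (1970)]. Spin glasses are known to have many nearly orthogonal near-optimizers [Chatterjee (2009), Huang and Sellke (2023)], but near orthogonality does not give the isotropy needed here.

Section 2 fixes notation and Section 3 gives the statistical results. Section 4 states the geometric theorem and deduces Theorem 3.2 from it. The geometric theorem is proved in the Appendix.

## 2. The model and the statistics

Let $\mathbf X=\{x_1,\dots,x_n\}$ be a random sample from a $p$-variate normal distribution with nonsingular covariance matrix $\Sigma$. Throughout, $n\to\infty$ and $p/n\to\gamma\in(0,1)$. Put $S=n^{-1}\sum(x_i-\bar x)(x_i-\bar x)'$. A corrupted sample $\mathbf Z$ is obtained by replacing some points of $\mathbf X$ with arbitrary points. The matrix $S$ always refers to $\mathbf X$.

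The Euclidean norm of a vector or tensor is $|\cdot|$. The operator, Frobenius and trace norms of a matrix are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. "With high probability" means with probability tending to one. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

For a univariate scale statistic $\sigma$, put

$$\Delta(V;\mathbf Z)=\sup_{a\ne0}\left|\log\frac{\sigma^2(a'\mathbf Z)}{a'Va}\right|.\tag{2.1}$$

The Maronna–Yohai statistic $V(\mathbf Z)$, in the form (3.7) of Tyler (1994), is any positive definite minimizer of (2.1). A minimizer exists when $\sigma(a'\mathbf Z)/|a|$ is bounded away from $0$ and $\infty$, since $\Delta$ is then continuous with compact sublevel sets. The set of minimizers is affine equivariant, and the results below hold for all of its members.

The scale used here is the S-estimate [Rousseeuw and Yohai (1984)],

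$$\sigma(v_1,\dots,v_n)=\inf\Big\{s>0:\ \inf_\mu\operatorname{ave}\chi\big((v_i-\mu)/s\big)\le b_n\Big\},\tag{2.2}$$

where "ave" is the average over $i$.

**CONDITION S.** The function $\chi$ is even, twice continuously differentiable and nondecreasing on $[0,\infty)$, with $\chi(0)=0$ and $\chi(\infty)=1$. In addition:

(i) $\chi'(t)>0$ whenever $t>0$ and $\chi(t)<1$;

(ii) $t\chi'(t)$, $\chi''(t)$ and $t^2\chi''(t)$ are bounded;

(iii) $b_n\to b\in(0,1-\gamma)$.

Examples are the biweight $\chi(t)=1-(1-t^2)_+^3$ and the function $t^2/(1+t^2)$ arising from Student likelihoods. In Tyler's terminology the sill is $1/b_n$. By his Corollary 4.1 and Theorem 3.2, the choice

$$b_n=(n-p)/(2n)\tag{2.3}$$

gives the maximal finite sample breakdown point. This choice satisfies (iii) for every $\gamma$.

It is convenient to regard projected samples as vectors in $\mathbb H=\{y\in\mathbb R^n:\sum y_i=0\}$. Let $y(a)$ have coordinates $n^{-1/2}a'(x_i-\bar x)$, and put $f(y)=\sigma(n^{1/2}y)$ for $y\in\mathbb R^n$. Then

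$$|y(a)|^2=a'Sa,\qquad f(y(a))=\sigma(a'\mathbf X).$$

The space $\mathcal L=\{y(a):a\in\mathbb R^p\}$ is a uniformly distributed $p$-dimensional subspace of $\mathbb H$. Write $P$ for the orthogonal projection onto $\mathcal L$ and $\mathcal S$ for its unit sphere.

## 3. Bias and efficiency

### 3.1. Bias

General position allows at most $p$ points on a hyperplane. A standard net argument extends this to thin slabs.

**LEMMA 3.1.** *For each $\alpha\in(\gamma,1)$ there is $t_0>0$ such that, with high probability,*

$$\#\{i:|n^{1/2}y_i-\mu|\le t_0\}<\alpha n\quad\text{for all }y\in\mathcal S,\ \mu\in\mathbb R.$$

PROOF. We may take the $x_i$ standard normal. With high probability the data matrix has norm at most $3n^{1/2}$, and then $|y(a)|=1$ implies $|a|\ge1/3$. It suffices to show that, for some $t\in(0,1)$, with high probability no slab $\{|a'x-\mu|\le t\}$ with $|a|=1$ contains $\alpha n$ points.

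Such a slab has $|\mu|\le 1+3\alpha^{-1/2}$. Move $a$ to the nearest point of a $t$-net of the sphere, and move $\mu$ to the nearest multiple of $t$. With $\zeta=(\alpha-\gamma)/2$, at most $\zeta n$ of the values $a'x_i$ move by more than $3t\zeta^{-1/2}$. Thus one of at most $Ct^{-1}(3/t)^p$ fixed slabs of width $Ct$ contains $(\gamma+\zeta)n$ points. For small $t$ this has probability at most $Ct^{-1}(3/t)^p2^n(Ct)^{(\gamma+\zeta)n}$, which tends to zero. □

**THEOREM 3.1.** *Assume the model of Section 2 and Condition S, and let $0\le\varepsilon<\min(b,1-\gamma-b)$. There is a constant $C$ such that, with high probability, for every $\mathbf Z$ with at most $\varepsilon n$ replaced points, $V(\mathbf Z)$ exists and*

$$C^{-1}\Sigma\le V(\mathbf Z)\le C\Sigma.$$

PROOF. Let $a'Sa=1$. Since $\chi(t)\le Ct^2$, the average in (2.2) for $a'\mathbf Z$ at $\mu=a'\bar x$ is at most $\varepsilon+C/s^2$. This is below $b_n$ at a large constant $s=s_1$.

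Next choose $\alpha\in(\gamma,1-b-\varepsilon)$. By Lemma 3.1 the average is at least $(1-\alpha-\varepsilon)\chi(t_0/s)$ for every $\mu$. This exceeds $b_n$ at a small constant $s=s_0$. Hence

$$s_0\le\sigma(a'\mathbf Z)/(a'Sa)^{1/2}\le s_1\quad\text{for all }a\ne0.\tag{3.1}$$

So $V(\mathbf Z)$ exists and $\Delta(V(\mathbf Z);\mathbf Z)\le\Delta(S;\mathbf Z)\le C$, which gives $C^{-1}S\le V(\mathbf Z)\le CS$. Finally, the eigenvalues of $\Sigma^{-1}S$ lie with high probability in a fixed compact subset of $(0,\infty)$ [Davidson and Szarek (2001)]. □

Under (2.3) the theorem covers every $\varepsilon<(1-\gamma)/2$, and by Davies' bound this threshold cannot be raised.

### 3.2. Efficiency

The main result is the following.

**THEOREM 3.2.** *Assume the model of Section 2 and Condition S. There are constants $C,\varepsilon_0>0$ and numbers $c_n$, depending only on $(n,p,\chi,b_n)$ and bounded away from $0$ and $\infty$, with the following property. For each $\eta>0$, with high probability,*

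$$\frac1p\left\|c_n^{-1}S^{-1/2}V(\mathbf Z)S^{-1/2}-I\right\|_F^2\le C\,\frac mn+\eta\tag{3.2}$$

*for all $0\le m\le\varepsilon_0n$ and all $\mathbf Z$ with $m$ replaced points.*

The proof is given in Section 4. The number $c_n$ is a consistency factor, and it cancels from any shape statistic.

**COROLLARY 3.1.** *Under the same assumptions, let $\mathbf Z$ have $o(n)$ replaced points, and let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $c_n^{-1}\Sigma^{-1}V(\mathbf Z)$. For every continuous function $\varphi$ on $(0,\infty)$,*

$$\frac1p\sum_j\varphi(\lambda_j)\to\int\varphi\,dF_\gamma\quad\text{in probability},$$

*where $F_\gamma$ is the Marchenko–Pastur law. This is also the limit for the eigenvalues of $\Sigma^{-1}S$.*

PROOF. Take $\Sigma=I$. By Theorem 3.1 and its proof, both spectra lie with high probability in a fixed compact subset of $(0,\infty)$. By (3.2), $p^{-1}\|c_n^{-1}V(\mathbf Z)-S\|_F^2\to0$ in probability. Now apply the Hoffman–Wielandt inequality and the theorem of Marchenko and Pastur (1967). □

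The choices $\varphi(\lambda)=(\lambda-1)^2$ and $\varphi(\lambda)=\lambda-\log\lambda-1$ give the quadratic and entropy losses. Multiples of $S$ are the right benchmark for these convex losses. Indeed, conditioning an affine equivariant scatter statistic on $(\bar x,S)$ does not increase its risk, and it produces a multiple of $S$. In this sense $V$ is fully efficient.

## 4. The extreme projections

For $y,z\in\mathbb R^n$ define the Ky Fan metric

$$d(y,z)=\inf\big\{\delta>0:\#\{i:n^{1/2}|y_i-z_i|>\delta\}\le\delta n\big\}.$$

Chebyshev's inequality gives $d(y,z)\le|y-z|^{2/3}$. Also, $d(y,z)\le m/n$ if $y$ and $z$ differ in only $m$ coordinates.

**THEOREM 4.1.** *Let $\mathcal L$ be a uniformly distributed $p$-dimensional subspace of $\mathbb H$, with $p/n\to\gamma\in(0,1)$. Let $A=A_n$ be a nonrandom Borel set of unit vectors in $\mathbb H$, invariant under permutations of the coordinates, with $\Pr(A\cap\mathcal L\ne\emptyset)\ge1/n$. For each $\eta>0$, with high probability there is a probability measure $\nu$ on $\{y\in\mathcal S:d(y,A)\le\eta\}$ such that*

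$$\Big\|\int yy'\,d\nu-P/p\Big\|_1\le\eta.\tag{4.1}$$

The theorem will be applied to level sets of $f$. The next lemma collects what is needed about the S-estimate.

**LEMMA 4.1.** *Under Condition S there are constants such that, with high probability, the following hold for all $y\in\mathcal S$:*

(a) $s_0\le f(y)\le s_1$;

(b) $|f(z)-f(y)|\le Cd(y,z)$ *for all $z\in\mathbb R^n$ with $d(y,z)\le c$;*

(c) $f(y+w)^2+f(y-w)^2\le2f(y)^2+C|w|^2$ *for all $|w|\le c$.*

PROOF. Part (a) is (3.1). Put $\Lambda(y,\mu,s)=\operatorname{ave}\chi(t_i)$ with $t_i=(n^{1/2}y_i-\mu)/s$, and restrict $s$ to $[s_0/2,2s_1]$. The function $\Lambda$ is nonincreasing and uniformly Lipschitz in $s$, and it tends to $1$ as $|\mu|\to\infty$. So at $s_*=f(y)$ its minimum over $\mu$ equals $b_n$ and is attained, say at $\mu_*$.

Choose $\alpha>\gamma$, $\theta\in(0,1)$ and $\zeta>0$ with $\alpha+(b+2\zeta)/\theta<1$. If $\Lambda\le b_n+\zeta$, at most a fraction $(b+2\zeta)/\theta$ of the $t_i$ have $\chi(t_i)>\theta$. By Lemma 3.1, less than a fraction $\alpha$ have $|t_i|\le t_0/(2s_1)$. The others lie in a fixed compact set on which $t\chi'(t)>0$. Therefore

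$$-\partial\Lambda/\partial s\ge c\quad\text{whenever }\Lambda(y,\mu,s)\le b_n+\zeta.\tag{4.2}$$

For small $h>0$, (4.2) gives $\Lambda(y,\mu_*,s_*+h)\le b_n-ch$. It also gives $\Lambda(y,\mu,s_*-h)\ge b_n+\min(\zeta,ch)$ for every $\mu$. Since $|\Lambda(z,\mu,s)-\Lambda(y,\mu,s)|\le Cd(y,z)$, part (b) follows on taking $h$ to be a large multiple of $d(y,z)$.

By Condition S(ii), the first and second derivatives of $\Lambda$ in $(y,s)$ are bounded in norm. Thus, for small $|h|$,

$$\Lambda(y+w,\mu_*,s_*+h)\le b_n+v'w-\kappa h+C(|w|^2+h^2),$$

where $|v|\le C$ and, by (4.2), $\kappa\ge c$. Take $h=v'w/\kappa+C_1|w|^2$ with $C_1$ large. For small $|w|$ the right side is at most $b_n$, so

$$f(y+w)\le f(y)+v'w/\kappa+C_1|w|^2.$$

Squaring, and adding the same inequality for $-w$, gives (c). □

PROOF OF THEOREM 3.2. Let $f_+$ be an upper $1/n$-quantile of $\sup_{\mathcal S}f$, and let $f_-$ be a lower $1/n$-quantile of $\inf_{\mathcal S}f$. With high probability,

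$$f_-|y|\le f(y)\le f_+|y|\quad\text{for all }y\in\mathcal L.\tag{4.3}$$

The unit vectors of $\mathbb H$ with $f\ge f_+-1/n$ form a set satisfying the hypotheses of Theorem 4.1. So do those with $f\le f_-+1/n$. Fix a small $\eta>0$; the constants below do not depend on it. By Theorem 4.1 and Lemma 4.1(b), with high probability there are probability measures $\nu_+$ and $\nu_-$ on $\mathcal S$, both satisfying (4.1), with

$$f\ge f_+-C\eta\ \text{ on }\operatorname{supp}\nu_+,\qquad f\le f_-+C\eta\ \text{ on }\operatorname{supp}\nu_-.\tag{4.4}$$

By (4.3), (4.4) and Lemma 4.1(a), the numbers $f_\pm$ are bounded away from $0$ and $\infty$ for large $n$. Put $c_n=f_+f_-$ and $\Delta_0=\log(f_+/f_-)$. Then (4.3) gives $\Delta(c_nS;\mathbf X)\le\Delta_0$.

If $\mathbf Z$ has $m\le\varepsilon_0n$ replaced points and $\varepsilon_0$ is small, Lemma 4.1(a) and (b) give $|\Delta(V;\mathbf Z)-\Delta(V;\mathbf X)|\le Cm/n$ for every $V$. Hence $V=V(\mathbf Z)$ satisfies

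$$\Delta(V;\mathbf X)\le\Delta_0+\zeta,\qquad\zeta=Cm/n\le1.\tag{4.5}$$

Write $a'Va=c_n\lambda Q(y(a))$, where $\lambda>0$, $Q(y)=|y|^2+y'Dy$, and $D=PDP$ is symmetric with trace zero. The left side of (3.2) is then

$$(\lambda-1)^2+\lambda^2\|D\|_F^2/p.\tag{4.6}$$

Inequality (4.5) says that

$$e^{-\zeta}\lambda f_-^2Q(y)\le f(y)^2\le e^{\zeta}\lambda f_+^2Q(y),\qquad y\in\mathcal L.\tag{4.7}$$

So the eigenvalues of the form $\lambda Q$ are bounded away from $0$ and $\infty$. Their mean is $\lambda$, and hence $\|D\|\le C$. By (4.1), $|\int Q\,d\nu_\pm-1|\le C\eta$. Integrate the right inequality in (4.7) against $\nu_+$ and the left one against $\nu_-$. With (4.4) this gives

$$|\lambda-1|\le C(\zeta+\eta).\tag{4.8}$$

Now take $y\in\operatorname{supp}\nu_-$ and $w=tDy$, where $t>0$ is a small constant. By (4.7) and (4.8),

$$f(y+w)^2\ge f_-^2Q(y+w)-C(\zeta+\eta).$$

By (4.3), $f(y-w)^2\ge f_-^2|y-w|^2$. Add these two inequalities, and use Lemma 4.1(c), (4.4) and $|y+w|^2+|y-w|^2\ge2$. The result is

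$$(y+w)'D(y+w)\le C(\zeta+\eta)+C|w|^2,$$

which implies

$$y'Dy+(2t-Ct^2)\,y'D^2y\le C(\zeta+\eta).$$

Choose $t$ so that $2t-Ct^2\ge t$, and integrate against $\nu_-$. By (4.1), $\|D\|_F^2/p\le C(\zeta+\eta)$. Together with (4.6) and (4.8) this proves (3.2), since $\eta$ is arbitrary. □

The proof uses only (4.5), so the conclusion also holds for any $V$ that minimizes (2.1) to within $o(1)$. Smoothness of the scale enters through Lemma 4.1. The median absolute deviation and its modifications are therefore not covered by Theorem 3.2. Whether (3.2) holds for them, or holds in operator norm, is left open.

## APPENDIX

**Proof of Theorem 4.1.** The set $A$ is first replaced by a set of vectors with bounded coordinates. A Gibbs measure on that set is then built close to $\mathcal L$ and smoothed by resampling. The smoothed measure is shown to be isotropic on $\mathcal L$, first under heavy resampling and then, by analytic continuation, under any fixed amount.

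Call a unit vector $y\in\mathbb H$ *$L$-flat* if $\max|y_i|\le Ln^{-1/2}$. Write $\operatorname{dist}(K,\mathcal L)=\inf_{y\in K}|y-Py|$. Fix $\delta\in(0,1/4)$, and put $L=3\delta^{-1/2}$ and $\delta_1=\delta\log(1/\delta)$. The constants in Lemmas A.1 and A.3 do not depend on $\delta$. Those in the other lemmas may.

**LEMMA A.1.** *For large $n$ there is a nonrandom, permutation invariant set $K$ of $L$-flat vectors such that $d(z,A)\le\delta$ for all $z\in K$ and $\mathbb E\operatorname{dist}(K,\mathcal L)^2\le C\delta_1$.*

PROOF. Let $k$ be the largest even integer not exceeding $\delta n$. Let $K$ consist of the $L$-flat vectors that agree with some member of $A$ outside $k$ coordinates. For a set $I$ of $k$ indices, let $\mathbb H_I$ be the space of vectors in $\mathbb H$ supported on $I$. Fix a vector $e_I\in\mathbb H_I$ with entries $\pm k^{-1/2}$ on $I$, and a $\delta$-net of the unit sphere of $\mathbb H_I$ with at most $(3/\delta)^k$ points. For each $w$ in the net, fix an orthogonal map $O_{I,w}$ of $\mathbb H$ that sends $e_I$ to $w$ and is the identity on $\mathbb H_I^\perp$.

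Suppose $y\in A\cap\mathcal L$. Let $I$ index its $k$ largest coordinates in absolute value, and let $v$ be its projection onto $\mathbb H_I$. All coordinates of $y-v$ are at most $k^{-1/2}$ in absolute value, so $z=y-v+|v|e_I$ belongs to $K$. For some $w$ we have $|O_{I,w}z-y|\le\delta$, and so $\operatorname{dist}(K,O_{I,w}^{-1}\mathcal L)\le\delta$.

There are at most $e^{Cn\delta_1}$ pairs $(I,w)$, and each $O_{I,w}^{-1}\mathcal L$ has the law of $\mathcal L$. Hence

$$\Pr\{\operatorname{dist}(K,\mathcal L)\le\delta\}\ge n^{-1}e^{-Cn\delta_1}.$$

For a fixed subspace $\mathcal L_0$, the map $O\mapsto\operatorname{dist}(K,O\mathcal L_0)$ is 1-Lipschitz on the rotation group. It therefore deviates from its mean by $t$ with probability at most $2e^{-cnt^2}$ [Milman and Schechtman (1986)]. So its mean is at most $\delta+C\delta_1^{1/2}$ for large $n$, and its variance is $O(1/n)$. □

**LEMMA A.2.** *Let $\Pi$ be a uniform random permutation matrix and $O$ a uniform random orthogonal map of $\mathbb H$.*

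(a) *There is $\tau=\tau(L)>0$ with $\mathbb E\exp\{2\tau n(y'\Pi z)^2\}\le2$ for all $L$-flat $y$ and $z$.*

(b) *For fixed $r$, uniformly over $L$-flat $y_1,\dots,y_r$,*

$$\big|\mathbb E(\Pi y_1\otimes\dots\otimes\Pi y_r)-\mathbb E(Oy_1\otimes\dots\otimes Oy_r)\big|^2=o(n^{-r/2}).$$

PROOF. (a) The variable $y'\Pi z$ has mean zero, and a transposition changes it by at most $4L^2/n$. Maurey's inequality for the symmetric group gives $\Pr(|y'\Pi z|>t)\le2\exp(-cnt^2/L^4)$ [Milman and Schechtman (1986)].

(b) The two averages are orthogonal projections of $y_1\otimes\dots\otimes y_r$ onto nested spaces of invariant tensors. The left side therefore equals

$$\mathbb E\prod_l y_l'\Pi y_l-\mathbb E\prod_l y_l'Oy_l.$$

Consider any sequence of such vectors, and pass to a subsequence along which all $y_l'y_m$ converge. The random vectors $(n^{1/2}y_l'\Pi y_l)_l$ and $(n^{1/2}y_l'Oy_l)_l$ are centered, and both have covariances $n(y_l'y_m)^2/(n-1)$.

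Any linear combination of the coordinates of the first vector has the form $\sum_ia_{i,\pi(i)}$, with a doubly centered array whose entries are $O(n^{-1/2})$. It is asymptotically normal by the theorem of Hoeffding (1951), or it tends to zero if its variance does. The second vector is asymptotically normal because a fixed corner of $n^{1/2}O$ is. Both vectors are uniformly sub-Gaussian, so their moments have the same limits. □

Let $N=n-1-p$, and let $g_1,\dots,g_N$ be independent standard normal vectors in $\mathbb H$. Realize $\mathcal L$ as the kernel in $\mathbb H$ of the matrix $B$ with rows $g_k'$.

Take the uniform distribution on a $\delta$-net of $K$ with at most $(3/\delta)^n$ points, and average it over all permutations. The resulting probability measure $\pi$ on $K$ is permutation invariant. It gives mass at least $(\delta/3)^n$ to the closed $\delta$-ball about any point of $K$.

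Choose $h$ so that $\mathbb E[\xi^2;|\xi|>h]\le\delta$ for a standard normal $\xi$. Let $u$ be an even $C^\infty$ function with $t^2/2\le u(t)\le t^2$ on $[-h,h]$, which is constant and equal to its maximum for $|t|\ge h$. With $\beta=\delta^{-1}\log(3/\delta)$, define the random probability measure

$$G(dy)\propto e^{-\beta H(y)}\pi(dy),\qquad H(y)=\sum_{k=1}^Nu(g_k'y).\tag{A.1}$$

Its law is permutation invariant, and this remains true if some rows are omitted from $H$.

For a function $F$ of $(g_1,\dots,g_N)$, let $T_\rho F$ be its conditional expectation after each row is independently kept with probability $\rho$ and otherwise drawn afresh. If $F=\sum_JF_J$ is the orthogonal Hoeffding decomposition over subsets $J\subset\{1,\dots,N\}$, then

$$T_\rho F=\sum_J\rho^{|J|}F_J.\tag{A.2}$$

For tensor valued $F$, write $\|F\|_2^2=\mathbb E|F|^2$. Put

$$\nu_\rho=T_\rho G,\qquad Y_k=\int y^{\otimes2k}\,dG,\qquad M=Y_1=\int yy'\,dG.$$

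**LEMMA A.3.** $\limsup_n\mathbb E\int|y-Py|^2\,d\nu_{1-\delta}\le C\delta_1$.

PROOF. We have $H(y)\le\|B\|^2|y-Py|^2$. The relative entropy of $G$ with respect to $\pi$ is nonnegative, so

$$\int H\,dG\le-\beta^{-1}\log\int e^{-\beta H}d\pi\le\|B\|^2\{\operatorname{dist}(K,\mathcal L)+2\delta\}^2+n\delta.$$

The norm $\|B\|$ is independent of $\mathcal L$, and $\mathbb E\|B\|^2\le Cn$. By Lemma A.1, $\mathbb E\int H\,dG\le Cn\delta_1$.

On $\{|g_k'y|>h\}$ the factor $e^{-\beta u(g_k'y)}$ takes its least value. On that set, $G$ therefore has density at most 1 with respect to the measure (A.1) formed without row $k$. The latter measure is independent of $g_k$. It follows that

$$\mathbb E\int|By|^2dG\le2\,\mathbb E\int H\,dG+N\delta\le Cn\delta_1.$$

In forming $\nu_{1-\delta}$, each discarded row is independent of the resulting vector $y$, and so contributes 1 to the expectation of $|By|^2$. The kept rows are covered by the last display. Thus $\mathbb E\int|By|^2d\nu_{1-\delta}\le Cn\delta_1$.

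Since $N/n\to1-\gamma<1$, with high probability $|By|^2\ge cn|y-Py|^2$ on $\mathbb H$ [Davidson and Szarek (2001)]. On the exceptional event use $|y-Py|\le1$. □

**LEMMA A.4.** *There are $\rho_0\in(0,1)$ and $C$ such that, for all $k\ge1$ and $\rho\in[\rho_0,1)$,*

$$\|T_\rho Y_k\|_2^2\le(Ck/n)^{\theta k},\qquad\theta=\log\rho/\log\rho_0.$$

PROOF. Consider two copies of (A.1) that share $q$ rows, all other rows being independent. Draw $y$ from one and $z$ from the other. Put $R=y'z$ and $\psi(q,t)=\mathbb E\exp(tnR^2)$ for $t\ge0$. By permutation invariance and Lemma A.2(a), $\psi(0,2\tau)\le2$. We claim that

$$\psi(q+1,t)\le\psi(q,t+C_1/n).\tag{A.3}$$

Let $G_1$ and $G_2$ be the two measures with row $q+1$ omitted, and condition on them. Restoring a row $g$ multiplies $G_i$ by

$$w_i(y,g)=e^{-\beta u(g'y)}\Big/\int e^{-\beta u(g'v)}G_i(dv).$$

This factor is even in $g$, and it is bounded above and below by positive constants. Its Hessian in $g$ satisfies $\pm\nabla^2w_i\le CQ_i(y)$, where $Q_i(y)=yy'+\int vv'\,dG_i$.

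Let $g$ and $g^s$ be standard normal vectors with correlation $s$, and put $\phi(s)=\mathbb E\,w_1(y,g)w_2(z,g^s)$. Evenness gives $\phi'(0)=0$. Gaussian integration by parts gives

$$\phi''(s)=\mathbb E\operatorname{tr}\{\nabla^2w_1(y,g)\nabla^2w_2(z,g^s)\}\le C\operatorname{tr}\{Q_1(y)Q_2(z)\}.$$

Here we used the fact that $\pm A_i\le Q_i$ implies $\operatorname{tr}A_1A_2\le\operatorname{tr}Q_1Q_2$. So $\phi(1)-\phi(0)\le C\operatorname{tr}\{Q_1(y)Q_2(z)\}$, and

$$\psi(q+1,t)-\psi(q,t)\le C\,\mathbb E\int e^{tn(y'z)^2}\big\{(y'z)^2+(y'\tilde z)^2+(\tilde y'z)^2+(\tilde y'\tilde z)^2\big\},$$

where $y,\tilde y$ are integrated against $G_1$ and $z,\tilde z$ against $G_2$.

The four inner products have the same distribution. By the rearrangement inequality, each of the four terms contributes no more than the first. Since the $w_i$ are bounded below, the right side is at most $C_1\mathbb E[R^2e^{tnR^2}]$, computed with $q$ shared rows. As $1+C_1R^2\le e^{C_1R^2}$, this proves (A.3).

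It follows that $\psi(q,\tau)\le2$ for $q\le\alpha n$, where $\alpha=\tau/C_1$. For every $q$ we have $\psi(q,\tau)\le e^{\tau n}$. Let $q$ be binomial with parameters $N$ and $\rho_0^2$. For small enough $\rho_0$,

$$\Pr(q>\alpha n)\le(e\rho_0^2/\alpha)^{\alpha n}\le e^{-\tau n},$$

and so $\mathbb E\psi(q,\tau)\le3$. Two conditionally independent resamplings at level $\rho_0$ share just such a binomial number of rows. Hence

$$\|T_{\rho_0}Y_k\|_2^2=\mathbb ER^{2k}\le3\,k!/(\tau n)^k\le(Ck/n)^k.$$

Finally, (A.2) and Hölder's inequality give $\|T_\rho Y_k\|_2\le\|T_{\rho_0}Y_k\|_2^\theta\|Y_k\|_2^{1-\theta}$, and $|Y_k|\le1$. □

Call a matrix valued function $F$ *equivariant* if $F(Og_1,\dots,Og_N)=OF(g_1,\dots,g_N)O'$ for every orthogonal map $O$ of $\mathbb H$. Orthogonal maps acting only on $\mathcal L$ fix every $g_k$. For equivariant $F$ it follows that

$$PFP\text{ is a multiple of }P.\tag{A.4}$$

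By construction, $M$ satisfies the defining identity when $O$ is a permutation. The next lemma shows that each fixed level of $M$ nearly satisfies it for all $O$.

**LEMMA A.5.** *For each fixed $j\ge0$, the function $M^{(j)}=\sum_{|J|=j}M_J$ is the sum of an equivariant function and a remainder $R_j$ with $\|R_j\|_2^2=o(1/n)$.*

PROOF. Take $J=\{1,\dots,j\}$ and $g=(g_1,\dots,g_j)$. Let $G_0$ be (A.1) with these rows omitted, and put $e(g,y)=\exp\{-\beta\sum_{k\le j}u(g_k'y)\}$. Then

$$\bar M(g):=\mathbb E[M\mid g]=\mathbb E_{G_0}\left[\frac{\int yy'\,e(g,y)\,dG_0}{\int e(g,y)\,dG_0}\right].$$

The denominator is bounded below, and each derivative of $u$ is bounded. So a mixed derivative of order $r$ of the ratio is a sum of boundedly many terms of the form

$$\int a\;y_0\otimes y_0\otimes y_{i_1}\otimes\dots\otimes y_{i_r}\;G_0(dy_0)\cdots G_0(dy_r).\tag{A.5}$$

Here $0\le i_l\le r$, and $a$ is a scalar function of $(g,G_0,y_0,\dots,y_r)$ bounded uniformly in $n$.

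Write the squared norm of the expectation over $G_0$ as an expected inner product, using an independent copy $\tilde G_0$. Hölder's inequality and Lemma A.2(a) then give, for every $g$ and every mixed derivative $\nabla^r$ of order $r$,

$$|\nabla^r\bar M(g)|^2\le C\,\mathbb E\iint|y'z|^{r+2}\,G_0(dy)\tilde G_0(dz)\le Cn^{-(r+2)/2}.\tag{A.6}$$

Expand $\bar M$ in Hermite polynomials. The function $M_J$ is the sum of the components having positive degree in each of $g_1,\dots,g_j$. Since $\bar M$ is even in each $g_k$, all these degrees are at least 2. By Parseval's identity and (A.6), the components of $M_J$ in which some degree exceeds 2 have total squared norm at most

$$\sum_{k\le j}\mathbb E\,|\nabla_k\nabla_1^2\cdots\nabla_j^2\bar M|^2\le Cn^{-j-3/2},$$

where $\nabla_k$ denotes differentiation in $g_k$.

The remaining component has degree $(2,\dots,2)$. It is $2^{-j}$ times the contraction of $\bigotimes_{k\le j}(g_kg_k'-I)$ with the tensor

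$$\Theta=\mathbb E\,\nabla_1^2\cdots\nabla_j^2\bar M,$$

which has order $2j+2$ and is permutation invariant. By (A.5), $\Theta$ is an integral of tensor products of $L$-flat vectors against a signed measure of bounded total variation. Let $\Theta^O$ be its average over the orthogonal group of $\mathbb H$. Lemma A.2(b) gives

$$|\Theta-\Theta^O|^2=o(n^{-j-1}).$$

The contraction with $\Theta^O$ is an equivariant function. So $M_J$ is an equivariant function plus a remainder of squared norm $o(n^{-j-1})$.

By symmetry the same holds for each of the at most $n^j$ sets $J$ of size $j$. The remainders lie in different Hoeffding spaces and are therefore orthogonal. Summing their squared norms proves the lemma. □

**LEMMA A.6.** *For every fixed $\rho\in(0,1)$, the matrix $W=P(T_\rho M)P$ satisfies*

$$\mathbb E\,\|W-(\operatorname{tr}W)P/p\|_1\to0.$$

PROOF. Let $D=D_n(g_1,\dots,g_N)$ be any symmetric matrix with $D=PDP$, $\operatorname{tr}D=0$ and $\|D\|\le1$. It suffices to prove that $\mathbb E\operatorname{tr}(D\,T_\rho M)\to0$. One may then take $D$ to be half the traceless part, on $\mathcal L$, of the sign of $W-(\operatorname{tr}W)P/p$.

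Fix $\rho_1$ with $\max(\rho,\rho_0)<\rho_1<1$, and put

$$h_n(r)=\mathbb E\operatorname{tr}(D\,T_{r\rho_1}M)=\sum_j(r\rho_1)^j\,\mathbb E\operatorname{tr}(DM^{(j)}),\qquad0\le r\le1.$$

Since $\|D\|_F^2\le p$, Lemma A.5 and (A.4) show that $\mathbb E\operatorname{tr}(DM^{(j)})\to0$ for each $j$. Lemma A.4 with $k=1$ gives

$$|\mathbb E\operatorname{tr}(DM^{(j)})|\le p^{1/2}\rho_0^{-j}\|T_{\rho_0}M\|_2\le C\rho_0^{-j}.$$

By dominated convergence,

$$h_n(r)\to0\quad\text{for }0\le r<\rho_0.\tag{A.7}$$

To extend this range, fix $\kappa\in(0,1/2)$ and let $k=\lceil\kappa n\rceil$. The matrix $T_{\rho_1}M=\int yy'\,d\nu_{\rho_1}$ is nonnegative definite with trace 1. Split it as $M^\sharp+M^\flat$, where $M^\sharp$ is the spectral part belonging to its $k$ largest eigenvalues. The other eigenvalues are at most $1/k$, so $\|M^\flat\|_F^2\le1/k$.

Let $P_k$ project onto the corresponding $k$-dimensional eigenspace. Take a $1/2$-net of the unit sphere of that space with at most $5^k$ points $w$. Then

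$$(\operatorname{tr}M^\sharp)^k\le\int|P_ky|^{2k}d\nu_{\rho_1}\le4^k\sum_w\int(w'y)^{2k}d\nu_{\rho_1}\le20^k\,|T_{\rho_1}Y_k|.$$

By Lemma A.4 and Jensen's inequality, $\mathbb E\operatorname{tr}M^\sharp\le C\kappa^{\theta/2}$ for large $n$. Here $\theta=\log\rho_1/\log\rho_0>0$, and $C$ does not depend on $\kappa$.

Define $T_z$ for complex $z$ by (A.2), and put $a_n(z)=\mathbb E\operatorname{tr}(D\,T_zM^\flat)$. This is a polynomial in $z$. The operator $T_z$ is an $L^2$ contraction for $|z|\le1$, and $T_r$ is an averaging operator for $r\in[0,1]$. Hence

$$|a_n(z)|\le\kappa^{-1/2}\ \ (|z|\le1),\qquad|h_n(r)-a_n(r)|\le C\kappa^{\theta/2}\ \ (0\le r\le1).\tag{A.8}$$

Let $r_*$ be the largest number in $[0,1]$ such that $h_n\to0$ pointwise on $[0,r_*)$. By (A.7), $r_*>0$. Suppose that $r_*<1$. By Montel's theorem, every subsequence of $(a_n)$ has a further subsequence converging locally uniformly in the unit disc. By (A.8), its limit $a$ is bounded by $\kappa^{-1/2}$ in the disc and by $C\kappa^{\theta/2}$ on $[0,r_*]$.

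Let $\omega(r)$ be the harmonic measure at $r$ of the segment $[0,r_*]$ in the disc slit along that segment, and put $\omega(r_*)=1$. The two-constants theorem [Ransford (1995), Section 4.3] and (A.8) give

$$\limsup_n|h_n(r)|\le C\kappa^{\theta/2}+(C\kappa^{\theta/2})^{\omega(r)}\kappa^{-(1-\omega(r))/2},\qquad r_*\le r<1.$$

The tip of a slit is a regular boundary point, so $\omega(r)\to1$ as $r\downarrow r_*$. Thus $\theta\omega(r)>1-\omega(r)$ on an interval $[r_*,r_{**})$ that does not depend on $\kappa$. Letting $\kappa\to0$ shows that $h_n\to0$ on this interval, which contradicts the definition of $r_*$. So $r_*=1$, and in particular $h_n(\rho/\rho_1)\to0$. □

The proof of Theorem 4.1 can now be completed. Let $\nu=\nu_{1-\delta}$ and $W=\int(Py)(Py)'\,d\nu$, so that $\operatorname{tr}W=1-\int|y-Py|^2d\nu$. By Lemmas A.3 and A.6 and Markov's inequality, with probability at least $1-C\delta_1^{1/2}-o(1)$,

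$$\int|y-Py|^2d\nu\le\delta_1^{1/2},\qquad\|W-P/p\|_1\le2\delta_1^{1/2}.$$

On this event the set $\{|y-Py|^2\le\delta_1^{1/4}\}$ has $\nu$-mass at least $1-\delta_1^{1/4}$. Condition $\nu$ on this set, and take the image under $y\mapsto\hat y=Py/|Py|$.

The image is a probability measure on $\mathcal S$. Its second moment matrix is within $C\delta_1^{1/4}$ of $P/p$ in trace norm. On its support,

$$d(\hat y,A)\le\delta+|\hat y-y|^{2/3}\le\delta+C\delta_1^{1/12}.$$

These constants do not depend on $\delta$. Given $\eta>0$, both bounds are below $\eta$ for all small $\delta$. The lower limit of the probability in Theorem 4.1 is therefore at least $1-C\delta_1^{1/2}$ for all small $\delta$, and so it equals 1. □
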